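# Federated Learning as the Cause of Congestion: Stability Limits of Fixed and Network Adaptive Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) jobs that share a network create the congestion they must then adapt to. For independent file transfers, α-fair bandwidth sharing is stable whenever every resource has load below one. We show that the synchronization of clients in rounds destroys this guarantee, and we determine what replaces it. Suppose jobs have at most $m$ clients, whose fixed file sizes differ by a factor of at most $\kappa$. For every $\alpha\ge1$, the largest load that ensures stability on all networks is $\Theta\big((m\kappa^{\alpha-1})^{-1/(1+\alpha)}\big)$. In particular, a wired network carrying equal-size updates can be unstable at arbitrarily small load. We then prove that adapting compression to congestion removes this loss. When compression variance is inversely proportional to file size, a simple adaptive policy is stable whenever equal-size updates would give a load below one. For $\alpha=2$, the usual model of TCP, it is throughput optimal on every network among all compression and scheduling policies. No other $\alpha\ge1$ has this property.

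## I. Introduction

The wall clock time of an FL job depends on how long clients take to upload their updates. A round ends only when the server has heard from every client, so one congested client delays the whole job. Hegde, de Veciana and Mokhtari [1] addressed this with NAC-FL, a policy that adapts each client's lossy compression to the state of the network. They observe that FL can itself cause congestion, but their analysis treats the network state as an exogenous Markov chain.

When many jobs share a network, the delays seen by one job are produced by the others. It is then no longer clear that training times stay bounded at all. We therefore ask: "How much FL traffic can a fairly shared network carry, and how much more can it carry when compression adapts to congestion?"

For independent flows, α-fair sharing is stable as long as no resource is overloaded [2], [3]. The flows of an FL job are not independent. A job that waits for one slow client leaves its other resources idle. When a backlog of such jobs is released, it floods those resources and stalls clients of other jobs. We show that this effect can sustain itself at very low load.

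**Contributions.** For fixed compression levels, we determine the load that guarantees stability, up to a constant depending only on α (Theorem 1). It is of order $m^{-1/2}$ under proportional fairness and $(m\kappa)^{-1/3}$ under TCP fairness. For $\alpha>1$, two clients per job suffice for instability at arbitrarily small load.

We then analyze a policy in which clients keep refining their updates until the server's accuracy target is met (Theorem 2). It needs no network measurements and no coordination between jobs. In the worst case it supports a fraction $\Theta(m^{-|1-2/\alpha|})$ of the traffic that a clairvoyant central controller could support. At $\alpha=2$ the fraction is exactly one.

Both theorems concern the stochastic system itself, with no fluid approximation or separation of time scales. To our knowledge, they are the first bounds with matching converses on the stability region of synchronized multi-round jobs under per-flow fair sharing.

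### A. Related Work

Compression is adapted to bandwidth in [1], [4]–[6]. These works study one job in an environment that it does not affect. Our adaptive policy is not a new mechanism. It is a rateless form of the Fixed Error policy of [4], which is a baseline in [1]. Sending repeated compressed copies of an update appears in [6], and a harmonic-mean stopping rule appears in [7]. Our contribution is its stability analysis.

We use the flow-level model of [8] with the α-fair allocations of [9]. Stability below unit load was proved for exponential file sizes in [2], [3], and for convex capacity sets in [10]. More general sizes are treated in [11]–[14], and [11] also allows a flow to trigger one successor under proportional fairness. None of these models has a barrier across parallel flows. The potential in our Lemma 2 adapts the Lyapunov function of Paganini et al. [13]. The new step is to combine it with a second potential that tracks individual clients.

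Instability below unit load is well known in multiclass queueing networks [15], [16], including at arbitrarily small load [17]. It also occurs under MaxWeight scheduling [18] and uncoordinated multipath routing [19]. Our construction borrows the idea of cyclic starvation from [15]–[18]. Here every job uses the same routes in every round, and the starvation comes from the barrier.

Synchronized groups of flows are known as coflows [20], and changes to congestion control for training traffic are proposed in [21]. Multi-resource fairness [22] allocates one rate to each job, whereas our network sees only individual flows.

### B. Paper Organization

Section II gives the model. Section III states the results and explains the main ideas. Section IV discusses their practical scope, and Section V concludes. The proofs are in the appendices.

*Notation.* We write $|I|$ for the Lebesgue measure of a set of times $I$. For a positive vector $\boldsymbol t$ with $k$ entries, $\langle\boldsymbol t\rangle_p=(\frac1k\sum_j t_j^p)^{1/p}$ is its power mean. Thus $\langle\boldsymbol t\rangle_{-1}$ is the harmonic mean, which we extend by continuity to nonnegative vectors. Throughout, $1\le\alpha<\infty$.

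## II. Model Setup

There are finitely many resources $\ell$ and job classes $i$. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i>0$, independently across classes. Such a job has $m_i\le m$ clients and needs $r_i$ rounds. In each round every client uploads one file. The next round starts when all these uploads are complete, and the job leaves after its last round. As in the simulations of [1], local computation and the server's broadcast take no time.

An upload in progress by client $j$ of a class $i$ job is an *active flow* of type $f=(i,j)$. Each of its bits uses $c_{\ell f}\ge0$ seconds of resource $\ell$, where $\sum_\ell c_{\ell f}>0$. This covers time-shared wireless channels, on which clients have different transmission rates. The network is *wired* if $c_{\ell f}\in\{0,1/C_\ell\}$, where $C_\ell$ is the capacity of link $\ell$.

Let $n_f$ be the number of active flows of type $f$. Each receives the α-fair rate $y_f$, which solves

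$$\max\ \sum_f n_f\,\frac{y_f^{1-\alpha}}{1-\alpha}\qquad\text{subject to}\qquad\sum_f c_{\ell f}n_fy_f\le1\quad\text{for all }\ell,$$

with utility $\log y_f$ when $\alpha=1$. The case $\alpha=1$ is proportional fairness, and $\alpha=2$ models TCP with equal round trip times [23]. The rates of active flows are unique and satisfy

$$y_f^{-\alpha}=\sum_\ell c_{\ell f}\,p_\ell, \tag{1}$$

where the prices $p_\ell\ge0$ vanish on unsaturated resources.

Let $N_i(t)$ be the number of class $i$ jobs present, and let $N=\sum_iN_i$. The system starts empty. It is *stable* if

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[N(t')]\,dt'<\infty .$$

A *profile* $\boldsymbol b$ assigns a file size $b_{ij}>0$ to each client. Write $w_{ij}=r_ib_{ij}$ for the total that the client sends during a job. The *load* and the *spread* of the profile are

$$\rho(\boldsymbol b)=\max_\ell\sum_{f=(i,j)}\lambda_iw_fc_{\ell f}\qquad\text{and}\qquad\max_{i,j,j'}\frac{b_{ij}}{b_{ij'}} .$$

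Under *fixed compression*, one profile is used in all rounds. The Fixed Bit policy of [1] has spread one.

## III. Stability Under Self-Induced Congestion

We use one property of fair sharing in all our stability proofs.

**Lemma 1.** *If $\nu_f\ge0$ and $\sum_fc_{\ell f}\nu_f\le\rho$ for all $\ell$, then in every state*

$$\sum_{f:\,n_f>0}\nu_fy_f^{-\alpha}\le\rho\sum_{f:\,n_f>0}n_fy_f^{1-\alpha}.$$

*Proof.* By (1), the left side is at most $\rho\sum_\ell p_\ell$. Every resource with a positive price is saturated, so $\sum_\ell p_\ell=\sum_fn_fy_f^{1-\alpha}$. ∎

To measure progress, we give each job a *clock* that decreases from 1 at arrival to 0 at departure. The *drift* of a function of the clocks is its time derivative plus, for each class $i$, $\lambda_i$ times its jump at a class $i$ arrival.

Suppose that, between consecutive changes of the rates, all clocks of class $i$ are Lipschitz and decrease at rate at least $s_i>0$. For weights $\omega_i>0$, put $x_i=N_i/\lambda_i$ and define the following sums over nonempty classes:

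$$X=\sum_i\omega_i\lambda_ix_i^\alpha,\qquad Y=\sum_i\omega_i\lambda_is_i^{-\alpha},\qquad S=\sum_i\omega_i\lambda_is_ix_i^{1+\alpha}. \tag{2}$$

**Lemma 2.** *For every $\delta>0$ there is a nonnegative function $V=O(N^{1+\alpha})$, nondecreasing in each clock, whose drift is at most*

$$Y-(1+\delta)^{-\alpha}S+O\big((N+1)^{\alpha-1}\big).$$

Lemma 2 is proved in Appendix A.

### A. Fixed Compression

**Theorem 1.** *For every $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. Let $m\ge2$, $\kappa\ge1$ and $G=m\kappa^{\alpha-1}$. Consider fixed compression with at most $m$ clients per job and spread at most $\kappa$.*

*(a) Every such system with load $\rho<\big((1+\alpha)G\big)^{-1/(1+\alpha)}$ is stable.*

*(b) There are a network, arrival rates and totals $w_{ij}$ of this kind, with load at most $C_\alpha G^{-1/(1+\alpha)}$, such that for every sufficiently large common number of rounds,*

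$$\mathbb P\Big(\liminf_{t\to\infty}N(t)/t>0\Big)>0 .$$

*In particular, this system is not stable. If $\kappa=1$, the network can be taken to be wired.*

The two parts are proved in Appendices B and C. Since $(1+\alpha)^{-1/(1+\alpha)}>0.69$, the guaranteed load lies between $0.69\,G^{-1/(1+\alpha)}$ and $C_\alpha G^{-1/(1+\alpha)}$.

**Remark 1.** Part (a) remains true if a causal policy shortens files or ends jobs early. It therefore applies to NAC-FL, with $b_{ij}$ and $r_i$ taken as upper bounds on the file sizes and the number of rounds.

### B. Instability: Informal Description

Arrange the classes on a ring, and give each class its own resource, called its pool. A job has *local* clients, which use its own pool. It also has *remote* clients, which use a little of the pools of the $M$ preceding classes.

Suppose one class has a large backlog and is not obstructed. Its local flows then crowd its pool and slow the remote clients of the next $M$ classes. These classes wait at their barriers, so their own pools are nearly idle while their backlogs grow. When the first class has drained, the next takes its place.

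In effect, the classes take turns, although they have separate pools. Each waits for $M$ turns before it is served. A load of a sufficiently large constant times $1/M$ therefore makes the turns grow longer.

Slowing a remote client by a factor $A$ requires it to place a relative load of about $A^\alpha/G$ on the pool. We need $A$ of order $M$, and each pool carries $M$ remote clients. The construction is thus possible when $M^{1+\alpha}$ is at most a constant times $G$, which explains the exponent in Theorem 1.

### C. Network Adaptive Compression

Averaging $k$ independent outputs of an unbiased compressor divides its variance by $k$. Accordingly, we assume that a class $i$ client who has sent $b$ bits in the current round has normalized variance $\chi_i/b$, for a constant $\chi_i$.

The convergence bound in [1, Theorem 2] is expressed through the average normalized variance of the clients in each round. We therefore assume that a job needs $r_i$ rounds, in each of which this average meets a fixed target. Equivalently, each round must satisfy

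$$\langle(b_{ij})_j\rangle_{-1}\ge\bar b_i \tag{3}$$

for a given $\bar b_i>0$. A profile satisfying (3) for all $i$ is *admissible*. Let $\rho_{\rm unif}$ be the load of the profile $b_{ij}=\bar b_i$. Let $\rho_{\rm opt}\le\rho_{\rm unif}$ be the infimum of the load over all admissible profiles.

> **Algorithm 1: Streaming compression for a class $i$ job**
>
> For each of the $r_i$ rounds:
> 1. Every client sends refinements of its update at the rate the network gives it.
> 2. As soon as the numbers of bits received satisfy (3), the server stops all clients and aggregates.

Congested clients are thereby compressed more heavily. Each job ends its round as early as it can, without regard to other jobs.

**Theorem 2.**

*(a) If $\rho_{\rm opt}>1$, no choice of admissible profiles and feasible rates is stable. This holds even if profiles vary across jobs and rounds and future arrivals are known.*

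*(b) On every α-fair network, Algorithm 1 is stable if*

$$\rho_{\rm unif}<1\qquad\text{or}\qquad\rho_{\rm opt}<m^{-|1-2/\alpha|}.$$

*(c) For $\alpha\ne2$ and $m\ge2$, there are a single-resource network and a number $L>1$, with $L\ge\frac14m^{|1-2/\alpha|}$, such that Algorithm 1 is unstable whenever $\rho_{\rm opt}>1/L$.*

*Consequently, Algorithm 1 is stable on every network for all $\rho_{\rm opt}<1$ if and only if $\alpha=2$.*

Theorem 2 is proved in Appendix D. The value $\alpha=2$ has a simple explanation. If a bit from client $j$ has total price $\pi_j$, the cheapest profile satisfying (3) is proportional to $\pi_j^{-1/2}$. By (1), the network delivers bits in proportion to $\pi_j^{-1/\alpha}$.

**Remark 2.** Take the wired system of Theorem 1(b), in which the Fixed Bit policy is unstable. With the same accuracy target, Algorithm 1 is stable there even after all arrival rates are multiplied by any factor below $m^{1/(1+\alpha)}/C_\alpha$. The gain does not come from sending fewer bits in total. By (3), every round of Algorithm 1 uses at least $m_i\bar b_i$ bits.

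## IV. The Results in Practice

Low utilization of every link does not certify that a network can carry its FL traffic. Theorem 1(a) gives a provisioning rule that is valid on every topology. Theorem 2(b) restores the usual rule through a change made only at the clients and their server.

Theorem 1(b) is a worst-case statement. Its constant is very large and has not been optimized, so it fixes the scaling law without predicting where a particular deployment fails. Theorem 2 depends on the variance law behind (3). We do not treat $\alpha<1$, exact max-min fairness, or computation delays.

## V. Conclusion

When FL jobs cause their own congestion, the compression policy affects whether the network is stable. With fixed compression, the guaranteed load falls polynomially in the number of clients. Adaptive compression removes this loss, and under TCP fairness it reaches the capacity of a central controller. It remains open to identify the topologies on which fixed compression loses nothing.

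## Appendix A: Proof of Lemma 2

We use the following case of the weighted AM–GM inequality. For $x\ge0$ and $s>0$,

$$(1+\alpha)x^\alpha\le\alpha s\,x^{1+\alpha}+s^{-\alpha}. \tag{4}$$

Let $N_i[z]$ be the number of class $i$ jobs whose clock exceeds $z$. Define

$$\phi(z)=(1+\delta-z)^{-\alpha},\qquad\Phi_i=\int_0^1N_i[z]^{1+\alpha}\phi(z)\,dz,\qquad V=\sum_i\omega_i\lambda_i^{-\alpha}\Phi_i .$$

Put $\xi(z)=N_i[z]/(1+\delta-z)$. An arrival increases $\Phi_i$ by at most $(1+\alpha)\int_0^1\xi^\alpha+O((N+1)^{\alpha-1})$.

If $z_1\ge z_2\ge\cdots$ are the ordered clocks of the class, then

$$\Phi_i=\sum_k\big(k^{1+\alpha}-(k-1)^{1+\alpha}\big)\int_0^{z_k}\phi . \tag{5}$$

Each $z_k$ decreases at rate at least $s_i$. Writing $\phi(z_k)=\phi(0)+\int_0^{z_k}\phi'$, we see that $\Phi_i$ decreases at rate at least

$$s_i\Big(\phi(0)N_i^{1+\alpha}+\int_0^1N_i[z]^{1+\alpha}\phi'(z)\,dz\Big)=s_i(1+\delta)^{-\alpha}N_i^{1+\alpha}+\alpha s_i\int_0^1\xi^{1+\alpha}.$$

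By (4) with $s=s_i/\lambda_i$, we have $(1+\alpha)\lambda_i\xi^\alpha\le\alpha s_i\xi^{1+\alpha}+\lambda_i^{1+\alpha}s_i^{-\alpha}$. The drift of $\Phi_i$ is therefore at most

$$\lambda_i^{1+\alpha}s_i^{-\alpha}-(1+\delta)^{-\alpha}s_iN_i^{1+\alpha}+O\big((N+1)^{\alpha-1}\big).$$

An empty class has drift $O(1)$. Summing over classes proves the lemma. ∎

We record three facts for use with Lemma 2. First, (4) gives

$$(1+\alpha)X\le\alpha S+Y. \tag{6}$$

Second, for positive numbers $\mu_k,s_k,x_k$,

$$\sum_k\mu_ks_k^{-\alpha}\le\rho\sum_k\mu_kx_ks_k^{1-\alpha}\quad\Longrightarrow\quad\sum_k\mu_ks_k^{-\alpha}\le\rho^{1+\alpha}\sum_k\mu_ks_kx_k^{1+\alpha}. \tag{7}$$

Indeed, Hölder's inequality bounds $\sum\mu xs^{1-\alpha}$ by $(\sum\mu sx^{1+\alpha})^{1/(1+\alpha)}(\sum\mu s^{-\alpha})^{\alpha/(1+\alpha)}$.

Third, we have the following criterion.

**Proposition A.1.** *Suppose a nonnegative potential of size $O(N^{1+\alpha})$ has drift at most $-cX+O((N+1)^{\alpha-1})$, where $c>0$. Then the system is stable.*

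*Proof.* The sum $X$ is at least a positive constant times $N^\alpha$. The drift is therefore at most $C-c'N$ for some $C,c'>0$. The number $N(t)$ is bounded by a Poisson count, so all terms are integrable. Compensating the arrival processes gives $0\le Ct-c'\int_0^t\mathbb E[N(t')]\,dt'$. ∎

## Appendix B: Proof of Theorem 1(a)

The *clock of a client* is the fraction of its total $w_f$ that is still unsent. The clock of a job is the largest clock among its clients. The *speed* of an active flow is $u_f=y_f/w_f$.

The largest client clock of a job always belongs to an active flow. We may therefore take $s_i$ to be the smallest speed among the active flows of class $i$. Choose $\omega_i=\min_jw_{ij}^{1-\alpha}$. For $f=(i,j)$ put $\mu_f=\lambda_iw_f^{1-\alpha}$, so that

$$\omega_i\lambda_i\le\mu_f\le\kappa^{\alpha-1}\omega_i\lambda_i .$$

Lemma 1 with $\nu_f=\lambda_iw_f$ states that $\sum\mu_fu_f^{-\alpha}\le\rho\sum\mu_f(n_f/\lambda_i)u_f^{1-\alpha}$, where the sums run over active types. By (7),

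$$Y\le\sum_f\mu_fu_f^{-\alpha}\le\rho^{1+\alpha}G\,Q,\qquad\text{where }Q=\frac1m\sum_{f=(i,j)}\omega_i\lambda_iu_f\Big(\frac{n_f}{\lambda_i}\Big)^{1+\alpha}. \tag{8}$$

We next build a potential that decreases at rate at least $Q$. Let $N_f[z]$ count the class $i$ jobs whose client $j$ has clock above $z$, and set

$$W=\frac1m\sum_{f=(i,j)}\omega_i\lambda_i^{-\alpha}\int_0^1N_f[z]^{1+\alpha}dz .$$

Expand each integral as in (5), with $\phi=1$. The $n_f$ moving clocks occupy distinct ranks, and the coefficients in (5) increase with the rank. The integral thus decreases at rate at least $u_fn_f^{1+\alpha}$. An arrival increases it by at most $(1+\alpha)(N_i+1)^\alpha$. Hence the drift of $W$ is at most $(1+\alpha)X-Q+O((N+1)^{\alpha-1})$.

Let $\zeta=(1+1/\alpha)\rho^{1+\alpha}G$, so that $\zeta Q\ge(1+1/\alpha)Y$ by (8). Up to the term $O((N+1)^{\alpha-1})$, the drift of $V+\zeta W$ is at most

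$$-(1+\delta)^{-\alpha}\Big(S+\frac Y\alpha\Big)+\zeta(1+\alpha)X\ \le\ -\Big(1+\frac1\alpha\Big)\Big[(1+\delta)^{-\alpha}-(1+\alpha)\rho^{1+\alpha}G\Big]X,$$

where we used (6). The bracket is positive for small $\delta$, so Proposition A.1 applies. ∎

For Remark 1, count omitted bits as sent at the moment their flow or job ends. Clocks then jump downward, which cannot increase $V$ or $W$.

## Appendix C: Proof of Theorem 1(b)

### A. The Networks

Fix the absolute constants

$$\delta=\frac1{200},\qquad\Gamma=\exp(1000),\qquad\eta=\frac1{4\Gamma},\qquad A_1=\frac{144}\eta,\qquad v=400A_1 .$$

For an integer $M$, put $A=4Mv/\eta$, $A_2=\dots=A_M=A$ and $\lambda=20/M$. Choose the largest $M$ with

$$9vMA^\alpha\le G. \tag{9}$$

For large $G$, this $M$ is at least $G^{1/(1+\alpha)}$ times a positive constant depending only on α. We may assume that $M$ exceeds any given constant depending only on α. Otherwise $G$ is bounded in terms of α, and one link with load 2 proves the claim after $C_\alpha$ is enlarged.

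The classes $g$ are the integers modulo $2M+2$. Each has arrival rate $\lambda$ and $r$ rounds. Clocks and speeds are as in Appendix B. In both networks below, every remote client of every class also uses a link of its own, which limits the sum of the speeds of its flows to $v$. Let $h_g$ be the number of class $g$ jobs that have an active local flow.

**Network 1 (any $\kappa$).** Each class has $d=\min\{M,\lfloor m/2\rfloor\}$ remote clients with total $\kappa$, and $k=m-d$ local clients with total 1. The local clients of class $g$ use only pool $g$, with coefficient $1/k$. Divide the *lags* $1,\dots,M$ among the remote clients, giving each at most $\lceil M/d\rceil$. The remote client of class $g$ that holds lag $j$ uses pool $g-j$ with coefficient $A_j^\alpha/(k\kappa^\alpha)$.

By (9), remote flows use at most a fraction $vMA^\alpha/(k\kappa^{\alpha-1})\le1/2$ of a pool. So pool $g$ has price zero when $h_g=0$. When $h_g>0$ it is saturated, and its local flows have a common speed $y_g\in[1/(2h_g),1/h_g]$. By (1), the speed $u$ of a remote flow of class $g$ satisfies

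$$u^{-\alpha}\ge\sum_j(A_j/y_{g-j})^\alpha, \tag{10}$$

where the sum is over its lags $j$ with $h_{g-j}>0$. Equality holds unless its own link is saturated.

**Network 2 (wired, $\kappa=1$).** All totals equal 1. Put $R=2vA$, $K_j=\lceil A_j^\alpha\rceil$ and $k_j=\lceil R/A_j\rceil$. Then $k_j\ge2v$ and $R\le k_jA_j\le2R$.

For each class $g$ and lag $j$ there are $K_j$ links of capacity $k_j$. Each of these links carries $k_j$ local clients of class $g$, which use no other link. One remote client of class $g+j$ crosses all $K_j$ links. A class thus has $d=M$ remote clients, and at most $M+8vMA^\alpha\le m$ clients in all.

By symmetry, all active local flows with the same $g$ and $j$ have a common speed $y$. Remote flows use at most half of a link, so $y\ge1/(2h_g)$. By (1), a remote flow crossing these links has speed

$$u\le yK_j^{-1/\alpha}\le y/A_j . \tag{11}$$

The first inequality is an equality unless the flow's own link is saturated. If none of these local flows is active, the $K_j$ links have price zero.

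**Common properties.** Both networks have load at most $2\lambda=40/M$, as the theorem requires. Define

$$\Theta=4A\lceil M/d\rceil^{1/\alpha},\qquad B_g=4A_1h_{g-1}+\Theta\max_{2\le j\le M}h_{g-j}.$$

The quantity $B_g$ measures how strongly class $g$ is obstructed. Note that $B_g\le2\Theta\max_{1\le j\le M}h_{g-j}$. The discussion above shows the following.

- **(P1)** Active local flows of class $g$ have speed at least $1/(2h_g)$. For each local client, the speeds of its flows sum to at most 1.
- **(P2)** Active remote flows of class $g$ have speed at least $1/\max\{N_g/v,B_g\}$.

If $\alpha=1$, then (9) gives $d=M$. If $\alpha>1$, then $\lceil M/d\rceil^{1/\alpha}\le M^{1/\alpha}$. In either case, uniformly in $m$ and $\kappa$,

$$\lambda^2\Theta\to0\quad\text{as }M\to\infty. \tag{12}$$

### B. Service Bounds

Let $U_g\le N_g$ be the sum of the job clocks of class $g$. It jumps by one at an arrival and otherwise decreases continuously. Its total decrease during an interval $I$ is the *service* $D_g(I)$.

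For a time $T$, put $P=\lambda T$ and $\varepsilon=15vAP/r$. Call $T$ *regular* if $\varepsilon\ge1$ and, for every class:

- at most $3P$ jobs arrive by time $2T$;
- the number of arrivals in each interval $I\subset[T,2T]$ is within $\varepsilon$ of $\lambda|I|$.

We fix $M$ large first and then take $r$ large. The ratio $\varepsilon/P$ is therefore as small as we wish in terms of $M$. In the next three statements $T$ is regular, and all times are at most $2T$.

**Lemma C.1.** *In both networks, for every class $g$ and interval $I$:*

1. *Whenever $N_g>0$ and $B_g\le N_g$, the class is served at rate at least $1/2$.*
2. *$D_g(I)\le|I|+\varepsilon$ and $|\{t\in I:h_g(t)>0\}|\le2D_g(I)+\varepsilon$.*
3. *If $N_g\ge x\ge6P/v$ and $B_g\le x/2$ throughout $I$, then for $1\le j\le M$,*

$$D_{g+j}(I)\le\frac{6P}{A_jx}|I|+\varepsilon .$$

*Proof.* Part 1 holds because, by (P1) and (P2), every active flow of the class has speed at least $1/(2N_g)$.

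Put $\varepsilon_0=3P/r$. The client clocks of a job are within $1/r$ of each other. Hence the *progress* of any one client during $I$, meaning the decrease of its clock summed over the jobs of the class, is within $\varepsilon_0$ of $D_g(I)$. With (P1), this gives the first bound in part 2.

For the second bound, sum the largest local clock of each job over the class. By (P1), this sum decreases at rate at least $1/2$ when $h_g>0$. Its decrease during $I$ is at most $D_g(I)+\varepsilon_0$.

For part 3, note that by (P2) the remote flows of class $g$ have speed at least $2/x$ throughout $I$.

*Network 1.* Let $t$ be such that $[t-x/(2r),t]\subset I$. Consider a class $g$ job with no active local flow at time $t$. It has an active remote flow, so its current round began within this window. Each of its local clients has thus made progress $1/r$ within the window. By (P1) there are at most $x/2$ such jobs, so $h_g(t)\ge x/2$.

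By (10), the speeds of the flows of the lag $j$ client of class $g+j$ then sum to at most $6P/(A_jx)$. During the first $x/(2r)\le\varepsilon_0$ units of $I$ they sum to at most $v$. The total error is at most $(v+1)\varepsilon_0\le\varepsilon$.

*Network 2.* A link that carries active local flows of class $g$ is saturated. If its lag is $j$ and their speed is $y$, then (11) gives $k_j\le k_jN_gy+3Py/A_j$. Hence every active flow of class $g$ has speed at least $1/(N_g+3P/R)$, and

$$D_g(I)\ge\Big(1-\frac{3P}{Rx}\Big)|I| .$$

Each local client makes at least this much progress, less $\varepsilon_0$. The capacity left during $I$ for the remote client on a lag $j$ link is thus at most $k_j(3P|I|/(Rx)+\varepsilon_0)$. The claim follows from $k_j\le2R/A_j$ and $(k_j+1)\varepsilon_0\le\varepsilon$. ∎

Even a stalled class uses its pool in bursts. The next lemma controls how these bursts propagate around the ring. Call a subset $Z$ of a compact interval $J$ *$(\eta',\sigma)$-thin* if $|Z\cap I|\le\eta'|I|+\sigma$ for every interval $I\subset J$. Put $\gamma=1+25\lambda$, and note that $\gamma^{M+1}\le\Gamma$.

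**Lemma C.2.** *Let $J\subset[T,2T]$, let $Z$ be $(\eta',\sigma)$-thin with $\eta'\le1/4$, and let $E\ge\varepsilon$. Suppose $B_g\le E$ on $J\setminus Z$, and $N_g\le a$ at the start of $J$. Then*

$$N_g\le6E+2a+2\lambda\sigma\quad\text{on }J.$$

*Moreover, $N_g\le6E$ outside a set $Z'\supset Z$ that is $(\gamma\eta',\ \gamma\sigma+3(a+\varepsilon))$-thin.*

*Proof.* An *excursion* is a maximal subinterval of $J$ on which $N_g>E$. Suppose an excursion $I$ starts with at most $a'$ jobs. By regularity and Lemma C.1(1),

$$\max\Big\{\tfrac12|I\setminus Z|,\ \sup_IN_g\Big\}\le a'+\varepsilon+\lambda|I|. \tag{13}$$

First consider excursions that begin after the start of $J$. For these, $a'+\varepsilon\le E+1+\varepsilon\le3E$. If $\lambda|I|\le3E$, then $N_g\le6E$ on $I$.

Otherwise call the excursion *long*. Then (13) gives $|I\setminus Z|\le4\lambda|I|$. Since $\lambda\le1/20$, this implies $|I\setminus Z|\le5\lambda|I\cap Z|$ and, by thinness, $|I|\le2\sigma$. Hence $|I\setminus Z|\le8\lambda\sigma$, and $N_g\le3E+2\lambda\sigma$ on $I$.

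For an excursion that begins at the start of $J$, (13) and thinness give $|I|\le2\sigma+4(a+\varepsilon)$. Hence $|I\setminus Z|\le3(a+\varepsilon)+4\lambda\sigma$, and $N_g\le2(a+\varepsilon)+2\lambda\sigma$ on $I$. This proves the first claim.

Let $Z'$ be the union of $Z$, the long excursions and the initial excursion, if there is one. Fix an interval $I'$. The long excursions inside $I'$ add at most $5\lambda|Z\cap I'|$ to the measure of $Z\cap I'$. At most two other long excursions meet $I'$. Therefore

$$|Z'\cap I'|\le(1+5\lambda)(\eta'|I'|+\sigma)+20\lambda\sigma+3(a+\varepsilon),$$

which proves the second claim. ∎

### C. The Growing Wave

Put $\beta_0=1/8$, $\beta_1=3/16$, and $\beta_j=\frac{M-j}{4(M-2)}$ for $2\le j\le M$. We say there is a *wave at class $g$ at time $T$* if

$$U_{g+j}(T)\ge\beta_jP\quad(0\le j\le M),\qquad N_{g+j}(T)\le\lambda^2P\quad(M+1\le j\le2M+1).$$

**Proposition C.1.** *If there is a wave at class $g$ at a regular time $T$, then there is a wave at class $g+1$ at some time $T'\in[T+P/10,\,T+7P]$. Moreover, $N\ge P/6$ on $[T,T']$.*

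*Proof.* Take $g=0$, and call the classes $M+2,\dots,2M+1$ *free*. Then $B_0$ depends only on free classes, and $B_1$ depends only on free classes and class 0. Define three times:

- $\theta$ is the first time from $T$ on at which a free class has more than $P/(v\Theta)$ jobs. By (12), $\theta>T$.
- $\tau$ is the minimum of $\theta$, $2T$, and the first time from $T$ on at which $N_0\le6P/v$.
- $T_1=\min\{\tau+\delta P,\theta\}$.

We work on $J=[T,T_1]$.

*Step 1: class 0 drains.* On $[T,\tau)$ we have $N_0>6P/v$ and $B_0\le2P/v$. Class 0 is thus served at rate at least $1/2$. At most $3P$ of its jobs arrive by time $2T$, so $\tau-T\le6P$ and $|J|\le7P<T$. Also, for $T\le t\le\tau-\delta P$,

$$N_0(t)\ge U_0(t)\ge(\tfrac12-\lambda)(\tau-t)-\varepsilon\ge\delta P/3 .$$

*Step 2: class 1 keeps its backlog.* Apply Lemma C.1(3) with $x=\delta P/3$ up to time $\tau-\delta P$. Apply Lemma C.1(2) to the rest of $J$, which has length at most $2\delta P$. This gives

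$$D_1(J)\le\frac{108P}{\delta A_1}+2\delta P+2\varepsilon\le\frac P{50}.$$

Hence $N_1\ge U_1\ge P/6$ throughout $J$.

*Step 3: classes $2,\dots,M$ are stalled.* On $[T,\tau)$, Lemma C.1(3) applies to class 0 with $x=6P/v$.

On $[\tau,T_1)$ we have $N_0\le6P/v+\lambda\delta P+\varepsilon\le7P/v$. Therefore $B_1\le(28A_1+1)P/v\le P/12$, and Lemma C.1(3) applies to class 1 with $x=P/6$.

Since $v/A=\eta/(4M)$ and $36/A_1=\eta/4$, every interval $I\subset J$ satisfies

$$D_2(I)\le\frac\eta4|I|+2\varepsilon,\qquad D_j(I)\le\frac\eta{4M}|I|+2\varepsilon\quad(3\le j\le M). \tag{14}$$

Class $M+1$ has little work available, so $D_{M+1}(J)\le\lambda^2P+7\lambda P+\varepsilon\le8\lambda P$.

Let $Z_0\subset J$ be the set of times at which $h_j>0$ for some $2\le j\le M+1$. By these bounds and Lemma C.1(2), $Z_0$ is $(\eta,17\lambda P)$-thin.

*Step 4: the free classes stay small.* Put $E_i=(12\Theta)^{i-1}\varepsilon$, and take $r$ so large that $6E_{M+1}\le\lambda^2P$. For $i=1,\dots,M$ in turn, apply Lemma C.2 to class $M+1+i$, with the set $Z_{i-1}$, threshold $E_i$ and $a=\lambda^2P$. Call the resulting set $Z_i$.

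We check the hypotheses. Outside $Z_{i-1}$, the classes $2,\dots,M+1$ have no active local flows, and the earlier free classes have at most $6E_{i-1}$ jobs each. So $B_{M+1+i}\le E_i$ there. The first thinness parameter never exceeds $\Gamma\eta=1/4$.

The second thinness parameter never exceeds

$$\Gamma\big(17\lambda P+3M(\lambda^2P+\varepsilon)\big)\le80\Gamma\lambda P .$$

By Lemma C.2, every free class has at most $200\Gamma\lambda^2P$ jobs throughout $J$. By (12), this is less than $P/(v\Theta)$. Hence $\theta>T_1$, which implies $N_0(\tau)\le6P/v$ and $T_1=\tau+\delta P$. Lemma C.1(2) now gives

$$\tau-T\ge P/8-6P/v-\varepsilon\ge P/10 .$$

*Step 5: choice of $T'$.* Apply Lemma C.2 once more, to class 0 on $[\tau,T_1]$. Use the set $Z_M\cap[\tau,T_1]$, threshold $E_{M+1}$ and $a=6P/v$. The resulting set has measure at most $\delta P/4+19P/v<\delta P$, so we can choose $T'\in[\tau,T_1]$ outside it. At time $T'$, class 0 and all free classes have at most $6E_{M+1}\le\lambda^2P$ jobs. These are the upper bounds needed for a wave at class 1.

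*Step 6: the lower bounds.* Put $\Delta=T'-T\in[P/10,7P]$ and $P'=\lambda T'=P+\lambda\Delta$. Step 2 gives $U_1(T')\ge P/6\ge\beta_0P'$. By (14),

$$U_2(T')\ge P/4-7\eta P/4-2\varepsilon\ge\beta_1P' .$$

For $3\le j\le M$, regularity and (14) give

$$U_j(T')\ge\beta_jP+\Big(\lambda-\frac\eta{4M}\Big)\Delta-3\varepsilon\ge\beta_jP+\frac{\lambda\Delta}2 .$$

This is at least $\beta_{j-1}P'$, because $\beta_{j-1}\le1/4$ and $\lambda\Delta/4\ge P/(2M)\ge(\beta_{j-1}-\beta_j)P$. Nothing is required of class $M+1$, since $\beta_M=0$. ∎

### D. Completion of the Proof

Take $t_0$ large, and consider two events.

1. No job arrives before $t_0-1$. During $[t_0-1,t_0]$, each of the classes $0,\dots,M$ receives exactly $\lceil\lambda t_0/2\rceil$ jobs, and the other classes receive none.
2. For every class and every $t\ge t_0$, the number of arrivals in $(t_0,t]$ is within $\lambda t/r$ of $\lambda(t-t_0)$.

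The first event has positive probability. By the strong law of large numbers, the second has probability at least $1/2$ for large $t_0$. The two are independent, so they occur together with positive probability.

Suppose they do. Then every $T\ge t_0$ is regular. By Lemma C.1(2) with $T=t_0$, we have $U_j(t_0)\ge P/2-1-\varepsilon\ge P/4$ for $0\le j\le M$. So there is a wave at class 0 at time $t_0$.

Apply Proposition C.1 repeatedly. Each application multiplies the time by a factor between $1+\lambda/10$ and 2. Hence $N(t)\ge\lambda t/12$ for all $t\ge t_0$. ∎

## Appendix D: Proof of Theorem 2

The harmonic mean is concave, Lipschitz and homogeneous of degree one on the nonnegative orthant. In particular, it is superadditive.

**Part (a).** Let $F_i(t)$ be the number of class $i$ jobs completed by time $t$, and put $\psi=\min_iF_i(t)/(\lambda_it)$. Suppose $\psi>0$. For each class, average the profiles used in all rounds of its completed jobs. By concavity the averaged profile is admissible, so its load is at least $\rho_{\rm opt}$.

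Some resource has therefore been used for at least $\psi t\rho_{\rm opt}$ seconds, and so $\psi\le1/\rho_{\rm opt}<1$. The strong law for the arrival processes now gives $\liminf N(t)/t>0$ almost surely.

**Part (b).** Under Algorithm 1 every client is always active, so $n_{(i,j)}=N_i$. For a nonempty class $i$, put $t_{ij}=1/y_{(i,j)}$, $\boldsymbol t_i=(t_{ij})_j$ and $w_i=r_i\bar b_i$.

Consider a job that has completed $k$ rounds and has sent the bit counts $\boldsymbol a$ in its current round. Give it the clock

$$1-\frac1{r_i}\Big(k+\frac{\langle\boldsymbol a\rangle_{-1}}{\bar b_i}\Big).$$

This clock is continuous across rounds. By superadditivity, it decreases at rate at least $1/(w_i\langle\boldsymbol t_i\rangle_1)$.

Fix an admissible reference profile $\boldsymbol b$ with load $\rho$. Suppose there are constants $K,K'$ and, in every state, numbers $\tau_i>0$ such that

$$\sum_jb_{ij}t_{ij}^\alpha\ge m_i\bar b_i\tau_i^\alpha,\qquad\langle\boldsymbol t_i\rangle_1\le K\tau_i,\qquad\frac1{m_i}\sum_jt_{ij}^{\alpha-1}\le K'\tau_i^{\alpha-1}. \tag{15}$$

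We claim that the system is then stable if $KK'\rho<1$. Take $s_i=1/(Kw_i\tau_i)$ and $\omega_i=m_iw_i^{1-\alpha}$. Lemma 1 with $\nu_{(i,j)}=\lambda_ir_ib_{ij}$, together with (15), gives

$$\sum_i\lambda_im_iw_i\tau_i^\alpha\le K'\rho\sum_iN_im_i\tau_i^{\alpha-1}.$$

In the notation of (2), this is $Y\le KK'\rho\sum_i\omega_i\lambda_ix_is_i^{1-\alpha}$. By (7), $Y\le(KK'\rho)^{1+\alpha}S$. By (6), it follows that $X\le S$. For small $\delta$, Lemma 2 and Proposition A.1 prove the claim.

It remains to verify (15). We use the standard bounds

$$\langle\boldsymbol t_i\rangle_p\le\langle\boldsymbol t_i\rangle_{p'}\le m^{1/p-1/p'}\langle\boldsymbol t_i\rangle_p\qquad(0<p\le p').$$

For the uniform profile, (15) holds with $\tau_i=\langle\boldsymbol t_i\rangle_\alpha$ and $K=K'=1$. This proves stability when $\rho_{\rm unif}<1$.

For a general admissible profile, take $\tau_i=\langle\boldsymbol t_i\rangle_{\alpha/2}$. The Cauchy–Schwarz inequality and (3) give

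$$\sum_jb_{ij}t_{ij}^\alpha\ge\frac{\big(\sum_jt_{ij}^{\alpha/2}\big)^2}{\sum_j1/b_{ij}}\ge m_i\bar b_i\tau_i^\alpha .$$

If $\alpha\ge2$, then $1\le\alpha/2\le\alpha-1$, and we may take $K=1$ and $K'=m^{1-2/\alpha}$. If $\alpha\le2$, then $\alpha-1\le\alpha/2\le1$, and we may take $K=m^{2/\alpha-1}$ and $K'=1$. In both cases $KK'=m^{|1-2/\alpha|}$. Choosing a profile whose load is close enough to $\rho_{\rm opt}$ proves part (b).

**Part (c).** Take one resource and one class with $m$ clients, whose coefficients are $c_1=m^2$ and $c_2=\dots=c_m=1$. By the Cauchy–Schwarz inequality, the least resource time used by an admissible round is $(\bar b/m)(\sum_jc_j^{1/2})^2$.

By (1), the rates under Algorithm 1 are always proportional to $c_j^{-1/\alpha}$. Each of its rounds therefore uses $(\bar b/m)(\sum_jc_j^{1/\alpha})(\sum_jc_j^{1-1/\alpha})$ seconds. The ratio of the two times is

$$L=\frac{\big(\sum_jc_j^{1/\alpha}\big)\big(\sum_jc_j^{1-1/\alpha}\big)}{\big(\sum_jc_j^{1/2}\big)^2}\ \ge\ \frac{m^{2\max\{1/\alpha,\,1-1/\alpha\}}\cdot m}{(2m)^2}=\frac14m^{|1-2/\alpha|}.$$

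Since $\alpha\ne2$ and the $c_j$ are not all equal, the strict Cauchy–Schwarz inequality gives $L>1$. Jobs bring $L\rho_{\rm opt}$ seconds of work per second. If this exceeds one, $N(t)$ grows linearly almost surely. ∎
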